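# The Size of Label Summaries That Are Almost Closed under Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

A label noise detector can reuse a linear summary of its training labels when examples are reweighted, provided the summary determines its own update. Requiring this exactly for $m$ overlapping groups forces one statistic for every membership pattern in the data. Does a small update error allow a small summary? We show that the answer depends on the geometry of the patterns. If any two examples disagree on a fixed fraction of the groups, every summary with accurate linear updates is close to a list of individual labels, and tolerance $\varepsilon$ saves only a $\Theta(\varepsilon)$ fraction of the statistics. If all $2^m$ patterns occur, a number polynomial in $m$ suffices, although the degree of the polynomial must in general be exponential in a power of $1/\varepsilon$. A random subsample can therefore need an exponentially larger summary than the dataset it came from. For suitably designed groups, a nearly exponential lower bound holds even with nonlinear updates.

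## 1 Introduction

Searching over label noise detectors involves reweighting the same examples many times. It is convenient to compress the recorded labels once and apply each reweighting to the compressed object. We study how small that object can be.

Anonymous (2026) represents a summary by the space $V$ of test functions against which the labels are integrated. That work proves that a weight $w$ acts on the summary exactly when $wV\subseteq V$, and that the ambiguity of any other test is its $L^1$ distance from $V$. It also describes exact enrichments and enrichments for a fixed number of interventions. The cost of *approximate* closure is not addressed.

Consider a collection of bird photographs grouped by attributes such as outdoor, blurred and cropped. Label totals for the outdoor group cannot be updated after upweighting blurred images unless the intersection was recorded. Updating the intersection after upweighting cropped images needs a triple intersection, and so on. One might hope to end this growth by tolerating a small error in each update.

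Our contributions are as follows.

1. **Rigidity:** when membership patterns are well separated, every approximately closed summary is close to an exactly closed one. The constants depend on neither the number of groups nor the number of examples (Section 3).
2. **Compression:** when every pattern occurs, any given statistics extend to an approximately closed summary of polynomial size (Section 4).
3. **The cost of accuracy:** for uniformly weighted patterns, the degree of that polynomial is at least exponential in $\varepsilon^{-1/2}$ (Section 5).

## 2 A Measure of Approximate Compatibility

**Examples, groups and tests.** Identify each example with its membership pattern. A dataset is then a set $X\subseteq\{\pm1\}^m$ of $n$ distinct patterns, with a probability measure $\mu$ that gives each of them positive mass. The *controls* are $h_j(x)=x_j$. Let $\pi:X\to[0,1]$ be the probability of a given recorded class. A subspace $V\subseteq L^1(\mu)$ retains the summary

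$$T_V\pi(v)=\int v\pi\,d\mu,\qquad v\in V,$$

which consists of $\dim V$ numbers per class. Unmarked norms are $L^1$ norms or the corresponding operator norms.

**Definition 1 (Approximate compatibility).** The space $V$ is *$\varepsilon$-compatible* if there are linear maps $A_j:V\to V$ with

$$\|h_jv-A_jv\|\le\varepsilon\|v\|\qquad(v\in V,\ 1\le j\le m).\tag{1}$$

It is *weakly $\varepsilon$-compatible* if $\operatorname{dist}(h_jv,V)\le\varepsilon\|v\|$ for all such $v$ and $j$. We write $N_\mu(\varepsilon)$ for the least dimension of an $\varepsilon$-compatible space containing the constant test $1$.

**Update error as extra label noise.** Take a weight $w=1+\sum_ja_jh_j$ with $\sum_j|a_j|\le1$, and update the summary by composing it with $I+\sum_ja_jA_j$. By (1) and the Hahn–Banach theorem, the result is $T_V(w\pi+e)$ for some $e$ with $\|e\|_\infty\le\varepsilon$. The update is thus exact for a label source perturbed by at most $\varepsilon$ at each example.

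The weak notion covers nonlinear rules. Theorem 2 of Anonymous (2026) shows that the largest difference in $\int f\pi\,d\mu$ between two sources with the same summary is $\operatorname{dist}(f,V)$. Any update rule with error at most $\varepsilon\|v\|/2$ on every test therefore forces weak $\varepsilon$-compatibility.

The controls generate all functions on $X$. Hence the exactly compatible spaces are the coordinate spaces $L^1(S)$ with $S\subseteq X$, and $N_\mu(0)=n$.

## 3 Information Requirements for Separated Patterns

Let $d(x,y)$ be the fraction of coordinates in which $x$ and $y$ differ. Call $X$ *$\Delta$-separated*, with $0<\Delta\le1$, if $d(x,y)\ge\Delta$ for all distinct $x,y\in X$.

**Theorem 1 (Rigidity of approximate compatibility).** *Let $X$ be $\Delta$-separated and $\varepsilon\le\Delta/3$. For every $\varepsilon$-compatible $V$ there is a set $S\subseteq X$ such that restriction $V\to L^1(S)$ is bijective and*

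$$\|\mathbf 1_{X\setminus S}\,v\|\le\frac{\varepsilon}{2\Delta}\|v\|\qquad(v\in V).\tag{2}$$

*For uniform $\mu$,*

$$\Big(1-\frac{\varepsilon}{2\Delta}\Big)n\ \le\ N_\mu(\varepsilon)\ \le\ \Big\lceil\frac{n}{1+\varepsilon/2}\Big\rceil .$$

In a suitable basis, each statistic is one example's label with a small admixture of others. The proof applies a Perron–Frobenius argument in $V\otimes V$ to find a test concentrated on one example, and then splits off all such tests together (Section A).

The constant in (2) is attained by two antipodal patterns of masses $1-\varepsilon/2$ and $\varepsilon/2$, with $V$ the constants. The scale $\varepsilon=O(\Delta)$ is also needed. For $m=2^k-1$ the cube is $1/m$-separated, and the radius-one balls of a Hamming code partition it. Their indicators span a $2/(m+1)$-compatible space of dimension $n/(m+1)$.

**Nonlinear updates.** With designed groups, linearity of the update can be dropped.

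**Theorem 2 (A lower bound for arbitrary updates).** *For all integers $k,r\ge1$ there is a dataset with $n=2^r$ equally weighted examples and $m\le36kr^{1+1/k}$ groups with the following property. If $\varepsilon\le1/(12k)$, every weakly $\varepsilon$-compatible space containing $1$ has dimension at least $5n/6$.*

For fixed $0<\varepsilon<1/12$, taking $k=\lfloor1/(12\varepsilon)\rfloor$ gives dimension $\exp(\Omega(m^{1-12\varepsilon}))$.

**The role of the norm.** The $L^1$ norm appears because label probabilities are bounded pointwise. Under a least-squares criterion, Theorem 1 is false: there are separated datasets of exponential size with approximately invariant spaces that contain $1$ and have dimension $m^{O(1/\varepsilon)}$ (Proposition 1).

## 4 From Complete Designs to Small Summaries

**Why binning is insufficient.** Suppose every pattern occurs with equal mass. If the indicators of a partition span a weakly $\varepsilon$-compatible space with $\varepsilon<1$, each control takes its minority value on at most an $\varepsilon/2$ fraction of each cell. Subadditivity of entropy then requires $2^{m(1-H(\varepsilon/2))}$ cells, where $H$ is the binary entropy. Keeping all interactions up to a fixed degree below $m$ fails too, since a monomial of the next degree has distance one from that space. Nevertheless, small summaries exist.

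**Theorem 3 (Polynomial approximate closure).** *There is an absolute constant $C$ such that the following holds. Let $X=\{\pm1\}^m$ with $m\ge2$, let $\mu$ be any measure as in Section 2, and let $0<\varepsilon<1$. Every space $V_0\subseteq L^1(\mu)$ of dimension $p\ge1$ lies in an $\varepsilon$-compatible space $V$ with*

$$\dim V\le(pm)^{\exp(C\varepsilon^{-1}\ln(2/\varepsilon))}.$$

For instance, $V_0$ may contain the products of all feature coordinates with $1,h_1,\dots,h_m$. The summary then retains exactly the label moments that enter weighted softmax training.

The construction uses auxiliary copies of the data in which memberships are erased at gradually increasing rates. Involving a new group moves a test slightly towards the heavily erased copies, where multiplication by a further group indicator has a small result. A nilpotent shift implements this movement, so the expansion stops after a bounded number of groups. The auxiliary copies are then placed on actual examples, which is where all patterns are needed (Section B).

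**Corollary 1 (Subsampling can prevent compression).** *Fix $0<\varepsilon\le1/12$. The uniform cube has $N_\mu(\varepsilon)\le m^{O_\varepsilon(1)}$. The empirical measure $\widehat\mu$ of $n=\lfloor e^{m/24}\rfloor$ independent draws from it satisfies $N_{\widehat\mu}(\varepsilon)\ge(1-2\varepsilon)n$ with probability at least $1-1/n$.*

*Proof.* The first claim is Theorem 3. By Hoeffding's inequality, two draws have distance below $1/4$ with probability at most $e^{-m/8}\le n^{-3}$. Take a union bound and apply Theorem 1. □

## 5 Summary Size and Update Accuracy

Errors of size $\varepsilon$ take about $1/\varepsilon$ updates to accumulate, which suggests that interactions of degree $O(1/\varepsilon)$ should suffice. The true exponent is much larger. Write $N_m(\varepsilon)$ for $N_\mu(\varepsilon)$ on the uniform cube.

**Theorem 4 (Exponential degree is necessary).** *For $0<\varepsilon\le1/40$,*

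$$\liminf_{m\to\infty}\frac{\ln N_m(\varepsilon)}{\ln m}\ \ge\ \frac18\exp\Big(\frac1{5\sqrt\varepsilon}\Big)-\frac13 .$$

The proof converts a small summary into a rational function with a single pole of low order. Compatibility makes this function small on the boundary of a thin rectangle, while the constant test makes it large at an interior point. The maximum principle then bounds the order of the pole from below (Section C).

## 6 Related Work and Scope

**Exact and approximate invariance.** The closest work is Anonymous (2026), which supplies the summary, the exact criterion and the ambiguity formula. Haseli & Cortés (2023) study a similar worst-case relative error for Koopman models in inner-product spaces. Marcoux et al. (2013) and Kazhdan & Polishchuk (2021) measure almost invariance by dimension rather than norm. Stability of approximate representations (Kazhdan, 1982) assumes control over all group elements, whereas passing from our generators to their products can multiply the error by $m$. Chao et al. (2017) fit $m$ almost commuting qubits in polynomial dimension, without requiring them to approximate prescribed multiplication operators. We know of no earlier bounds for Definition 1.

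**Mathematical provenance.** Lemma 2 uses the Perron–Frobenius principle for positive maps (Evans & Høegh-Krohn, 1978). Coding intervals at several scales, as in Theorem 2, is a familiar device in constructions of the tree codes of Schulman (1996). Proposition 1 adapts the gradual interchange of Berg (1975).

Theorem 3 draws on three ideas: homotopy invariance of quasidiagonality (Voiculescu, 1991), nilpotent approximation of normal operators (Herrero, 1974), and the functional calculus available in real interpolation norms (Dore, 1999). The exponential cost in Theorem 4 parallels Kahan's (1973) logarithmic inequality for matrices with real spectrum. These results motivate our arguments but are not invoked in them.

**Scope and limitations.** We have not determined the exact exponent on the cube. As $\varepsilon\to0$, its logarithm lies between $c\varepsilon^{-1/2}$ and $C\varepsilon^{-1}\ln(2/\varepsilon)$. Theorems 1 and 4 assume linear updates, and we do not know whether they hold under weak compatibility. Repeated patterns are not treated.

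All results concern updates of the *entire* summary, so the lower bounds do not obstruct forecasting a fixed list of interventions. Errors may accumulate over successive updates. Theorem 3 is an existence result whose exponent is too large for practical use.

## 7 Conclusion

Exact compatibility depends only on which examples the groups distinguish. Approximate compatibility also depends on how strongly they are distinguished. Separated patterns force a linearly updated summary to keep nearly every label, whereas a complete design admits a summary of polylogarithmic size in the number of examples. The sharp exponent, and nonlinear updates on random groups, remain open.

## AI Use Statement

An AI system developed and wrote this paper. The proofs have not been independently refereed or machine-checked.

## A Rigidity of Approximately Compatible Summaries

**Setting.** Multiplication by $\mu$ identifies $L^1(\mu)$ isometrically with $\ell_1(X)$ and commutes with the controls. We use the counting norm here and in Section B.

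A *$\Delta$-filter* for $T\subseteq X$ is a convex combination $g$ of the functions $(1\pm h_j)/2$ with $g=1$ on $T$ and $g\le1-\Delta$ elsewhere. Weak compatibility gives $\operatorname{dist}(gv,V)\le\varepsilon\|v\|/2$. Put

$$\zeta=\frac{\varepsilon}{2\Delta},\qquad \alpha_V(T)=\max\{\|\mathbf 1_Tv\|:v\in V,\ \|v\|\le1\}.$$

**Lemma 1 (Concentration gap).** *If $V$ is weakly $\varepsilon$-compatible and $T$ has a $\Delta$-filter, then $\alpha_V(T)\le\zeta$ or $\alpha_V(T)\ge1-\zeta$.*

*Proof.* Assume $V\ne0$ and take a unit vector $v$ attaining $\alpha=\alpha_V(T)$. Choose $v'=gv+e\in V$ with $\|e\|\le\varepsilon/2$. Maximality gives $(1-\alpha)\|\mathbf 1_Tv'\|\le\alpha\|\mathbf 1_{T^c}v'\|$, and hence

$$(1-\alpha)\big(\alpha-\|\mathbf 1_Te\|\big)\le\alpha\big((1-\Delta)(1-\alpha)+\|\mathbf 1_{T^c}e\|\big).$$

Thus $\Delta\alpha(1-\alpha)\le\max(\alpha,1-\alpha)\,\varepsilon/2$, which says that $\min(\alpha,1-\alpha)\le\zeta$. □

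**Lemma 2 (A localised test).** *Let $X$ be arbitrary and $\varepsilon<1$. Every nonzero $\varepsilon$-compatible $V$ contains $v\ne0$ such that, for some $y\in X$,*

$$\sum_xd(x,y)|v(x)|\le2\varepsilon\|v\|.$$

*Proof.* View $V\otimes V$ as a subspace of $\ell_1(X\times X)$ and set $\mathcal A=m^{-1}\sum_jA_j\otimes A_j$. The kernels $\Psi=\sum_iv_i\otimes v_i$ with $\operatorname{tr}\Psi=\sum_x\Psi(x,x)=1$ form a compact convex set. Since $\|A_jv\|\ge(1-\varepsilon)\|v\|$, the map $\Psi\mapsto\mathcal A\Psi/\operatorname{tr}\mathcal A\Psi$ is a continuous self-map of this set. Brouwer's theorem gives such a kernel with $\mathcal A\Psi=\lambda\Psi$. For independent uniform indices and every $k$,

$$\lambda^k=\sum_i\mathbb E\|A_{j_k}\cdots A_{j_1}v_i\|_2^2\ge\frac{(1-\varepsilon)^{2k}}{n}\sum_i\|v_i\|^2 .$$

Therefore $\lambda\ge(1-\varepsilon)^2$.

Write $E_j=A_j-h_j:V\to\ell_1(X)$. Then

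$$A_j\otimes A_j-h_j\otimes h_j=E_j\otimes A_j+h_j\otimes E_j .$$

Applying these maps one variable at a time, and summing over the other variable, bounds the norm of the right side on $V\otimes V$ by $2\varepsilon+\varepsilon^2$. Also $m^{-1}\sum_jh_j(x)h_j(y)=1-2d(x,y)$. It follows that

$$\sum_{x,y}\big(\lambda-1+2d(x,y)\big)|\Psi(x,y)|\le(2\varepsilon+\varepsilon^2)\|\Psi\|.$$

As $1-\lambda\le2\varepsilon-\varepsilon^2$, we obtain $\sum_{x,y}d(x,y)|\Psi(x,y)|\le2\varepsilon\|\Psi\|$. Some nonzero column $v=\Psi(\cdot,y)\in V$ satisfies the claim. □

**Lemma 3 (Splitting off individual examples).** *Suppose $\zeta<1/2$, every singleton has a $\Delta$-filter, and $V$ is weakly $\varepsilon$-compatible. Put $S=\{y:\alpha_V(\{y\})>\zeta\}$ and $V'=\{v\in V:\mathbf 1_Sv=0\}$. There is a linear map $R:\ell_1(S)\to\ell_1(S^c)$ with*

$$V=\{f+Rf:f\in\ell_1(S)\}\oplus V',\qquad \|R\|\le\frac{\zeta}{1-\zeta}.$$

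*The space $V'$ is weakly $\varepsilon$-compatible, is $\varepsilon$-compatible if $V$ is, and satisfies $\alpha_{V'}(\{y\})\le\zeta$ for every $y$.*

*Proof.* Let $\beta=\zeta/(1-\zeta)<1$. By Lemma 1, each $y\in S$ has a vector $\mathbf 1_{\{y\}}+e_y\in V$ with $\|e_y\|\le\beta$. The operator $E$ with columns $e_y$ has norm at most $\beta$, so $I+\mathbf 1_SE$ is invertible on $\ell_1(S)$. For $f=(I+\mathbf 1_SE)g$, define $Rf=\mathbf 1_{S^c}Eg$. Then $f+Rf=g+Eg\in V$, and

$$\|Rf\|\le\beta\|g\|-\|\mathbf 1_SEg\|\le\beta\big(\|g\|-\|\mathbf 1_SEg\|\big)\le\beta\|f\|.$$

The map $\Pi v=\mathbf 1_{S^c}v-R\mathbf 1_Sv$ is a contraction of $\ell_1(X)$. It fixes vectors vanishing on $S$ and projects $V$ onto $V'$ along the graph of $R$. For $v\in V'$ and $u\in V$,

$$\|h_jv-\Pi u\|=\|\Pi(h_jv-u)\|\le\|h_jv-u\|.$$

This proves both compatibility claims, with updates $\Pi A_j$ in the linear case. The last claim follows from the definitions of $S$ and $V'$. □

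If $V'=0$, restriction to $S$ is bijective and (2) holds. If also $1\in V$, then $\mu(S)\ge1-\zeta$.

*Proof of Theorem 1.* The function $1-d(\cdot,y)$ is a $\Delta$-filter for $\{y\}$, and $\zeta\le1/6$. If $V'\ne0$, Lemma 2 gives a nonzero $v\in V'$ and a point $y$ with $\Delta(\|v\|-|v(y)|)\le2\varepsilon\|v\|$. Then $\alpha_{V'}(\{y\})\ge1-4\zeta>\zeta$, contradicting Lemma 3. Hence $V'=0$, which proves (2) and the lower bound.

For the upper bound, take any $S$ of size $\lceil n/(1+\varepsilon/2)\rceil$. Let $Rf$ be constant on $S^c$ and equal to the mean of $f$ on $S$. The graph of $R$ contains $1$, and $\|R\|=|S^c|/|S|\le\varepsilon/2$. The updates $A_j(f+Rf)=h_jf+Rh_jf$ have error at most $2\|R\|\|f\|\le\varepsilon\|f+Rf\|$. □

*Proof of Theorem 2.* Index the examples by binary strings with positions $0,\dots,r-1$. Put $B=\lceil(r+1)^{1/k}\rceil\le3r^{1/k}$, and consider all intervals of positions of the form

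$$[aB^{i+1},\,aB^{i+1}+cB^i)\subseteq[0,r),\qquad 0\le i<k,\quad 1\le c<B.$$

Their total length is at most $kBr$. By base-$B$ expansion, each prefix $[0,t)$ is a union of at most $k$ of them.

For each interval $I$, choose a map $\{0,1\}^I\to\{\pm1\}^{12|I|}$ under which distinct strings differ in at least a quarter of the outputs. A random map fails with probability at most $4^{|I|}e^{-12|I|/8}<1$, so one exists. Use all outputs as controls. Then $m\le36kr^{1+1/k}$.

Let $T$ be the set of examples with a given nonempty prefix. For each interval in the decomposition of that prefix, take the fraction of its controls that agree with their common value on $T$. The average of these fractions is a $\Delta$-filter for $T$ with $\Delta=1/(4k)$. In particular Lemma 3 applies, with $\zeta\le1/6$.

Suppose $V'\ne0$, so that $\alpha_{V'}(X)=1$. If a prefix set has $\alpha_{V'}\ge1-\zeta$, one of its two children has $\alpha_{V'}\ge(1-\zeta)/2>\zeta$. Lemma 1 raises this to $1-\zeta$. Descending to a singleton contradicts Lemma 3. Thus $V'=0$ and $\dim V\ge5n/6$. □

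**Proposition 1 (Failure of rigidity in least squares).** *Let $X$ be a subgroup of $\{\pm1\}^m$ with uniform $\mu$. Put $K=\lceil8/\varepsilon\rceil$ and $q=(m+1)^{2K}$, and suppose $n\ge4q^2$. Some space containing $1$, of dimension at most $q$, satisfies (1) in the norm of $L^2(\mu)$.*

*Proof.* Let $\mathcal P_k$ be the polynomials of degree at most $k$ on $X$. By Carathéodory's theorem, a probability measure $\nu$ on at most $q$ points integrates $\mathcal P_{2K}$ as $\mu$ does. So $\mathcal P_K$ has the same norm in both $L^2$ spaces.

On $L^2(\nu)$, let $\Theta$ be the average of the orthogonal projections onto $\mathcal P_0,\dots,\mathcal P_{K-1}$. Each $h_j$ is block tridiagonal for this filtration, so $\|\Theta h_j-h_j\Theta\|_{2\to2}\le2/K$. Define

$$Jf=\Theta f+\sqrt{\nu/\mu}\,(f-\Theta f)\in L^2(\mu),$$

reading the first term as a polynomial on $X$. Then $J1=1$ and $\|Jh_j-h_jJ\|_{2\to2}\le4/K$.

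Since $\mathcal P_K$ is spanned by at most $q$ characters, its elements satisfy $|g|^2\le q\|g\|_2^2$. The two terms of $Jf$ therefore have cosine at most $q/\sqrt n\le1/2$ in absolute value. Their norms sum to at least $\|f\|_2$, so $\|Jf\|_2\ge\|f\|_2/2$. Take the range of $J$, with $A_jJf=Jh_jf$. □

By the Gilbert–Varshamov bound, there are $1/4$-separated subgroups with $n=2^{\Omega(m)}$.

## B Construction of a Polynomial-Size Summary

**Setting.** Replace the controls by the indicators $b_j=(1-h_j)/2$, and write the cube as $X=\{0,1\}^m$. Let $\delta>0$ be smaller than a suitable absolute constant. All implied constants are absolute.

We shall construct a space $\mathcal E$ with operators $B_j$. Consider a linear injection $\Phi$ of $\mathcal E$ into $L^1$ of a finite set whose points carry patterns. Say that $\Phi$ has *defect* $\gamma$ if

$$\|b_j\Phi v-\Phi B_jv\|\le\gamma\|\Phi v\|\qquad\text{for all }v,j.$$

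The triangle inequality gives a perturbation rule, valid for each $j$ separately. If $\gamma\le1$ and $\|(\Phi'-\Phi)v\|\le\delta\|\Phi v\|$ for all $v$, then $\Phi'$ is injective with defect $2(\gamma+3\delta)$.

### B.1 Resolvents of a nilpotent shift

Set

$$\ell=\lceil2\delta^{-1}\ln(1/\delta)\rceil,\qquad t_0=0,\qquad t_u=2^u/\delta\quad(1\le u\le\ell),$$

$$M=2(\ell+1)/\delta,\qquad K=\lceil Mt_\ell/\delta^2\rceil=\exp\big(O(\delta^{-1}\ln(1/\delta))\big).$$

On $F=\ell_1^K$, let $Ze_i=e_{i-1}$ with $e_0=0$, and let $D=I-Z$. Define

$$R_u=(I+t_uD)^{-1}\ \ (0\le u\le\ell),\qquad R_{\ell+1}=0,\qquad \psi_s=R_s-R_{s+1}\ \ (0\le s\le\ell).$$

All these operators commute. We have $Z^K=0$ and $\sum_s\psi_s=I$, and the Neumann series gives $\|R_u\|\le1$.

**Lemma 4 (Resolvents act as thresholds).** *Put $e_f(u,s)=\psi_sR_uf-\mathbf 1_{u\le s}\psi_sf$. This vanishes for $u\in\{0,\ell+1\}$, and otherwise*

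$$\sum_s\|e_f(u,s)\|\le16\sum_r2^{-|u-r|}\|\psi_rf\|.$$

*Proof.* The endpoint cases are immediate. Let $\Gamma_{u,s}=R_uR_s-R_{\max(u,s)}$, which vanishes for $s\in\{0,\ell+1\}$. Then $e_f(u,s)=(\Gamma_{u,s}-\Gamma_{u,s+1})f$. For $1\le a<b\le\ell$, the identity $(t_b-t_a)R_aR_b=t_bR_b-t_aR_a$ gives

$$\Gamma_{a,b}=\Gamma_{b,a}=-\frac1{2^{b-a}-1}\sum_{a\le r<b}\psi_r .$$

On the diagonal,

$$\Gamma_{u,u}=-\frac{t_u}{t_u-t_{u-1}}\,(I+t_{u-1}D)R_u\,\psi_{u-1}.$$

Here $(I+t_{u-1}D)R_u$ is a convex combination of $I$ and $R_u$, so $\|\Gamma_{u,u}f\|\le2\|\psi_{u-1}f\|$. Using $(2^k-1)^{-1}\le2^{1-k}$ and summing geometric series gives

$$\sum_s\|\Gamma_{u,s}f\|\le8\sum_r2^{-|u-r|}\|\psi_rf\|.$$

Each $\Gamma_{u,s}$ occurs in at most two differences. □

### B.2 One group

Let $\tau(s)=(1+e^{-\delta(s-\ell/2)})^{-1}$. Draw $u\in\{0,\dots,\ell+1\}$ with $\mathbb P(u\le s)=\tau(s)$ for $0\le s\le\ell$. Each endpoint has probability in $[\delta/2,\delta]$. For an $F$-valued function $v$ of $u$, define

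$$Jv(u,s)=\psi_sv(u),\qquad \|Jv\|=\mathbb E\sum_s\|\psi_sv(u)\|\ge\mathbb E\|v(u)\|,$$

$$Bv(u)=R_u\big(v(0)-D\,\mathbb Ev\big).$$

Finally let $\theta(f)=\sum_i(i/K)f_i$. Then $\theta(e_K)=1$ and $|\theta(Df)|\le\|f\|/K$.

**Lemma 5 (One-group update).** *If $v(u)=f+R_ug$ with $f,g\in F$, then*

$$\|\mathbf 1_{u\le s}Jv-JBv\|=O(\delta)\|Jv\|,\tag{3}$$

$$|\theta(Bv(u)-v(u))|\le\frac{3t_\ell}{\delta K}\|Jv\|\qquad(u\le\ell).\tag{4}$$

*Proof.* Put $\omega=\tau(1-\tau)$ and $[g]=\sum_s\omega(s)\|\psi_sg\|$. Since $\tau'=\delta\omega$ and $|(\ln\omega)'|\le\delta$,

$$\mathbb P(u=a)\le\delta e^{\delta(|a-r|+1)}\omega(r)\qquad(1\le a\le\ell,\ 0\le r\le\ell).$$

Averaging Lemma 4 over $u$ therefore gives $\|e_g\|=O(\delta)[g]$ for every $g\in F$. Moreover,

$$\|Jv-e_g\|=\sum_s\big((1-\tau(s))\|\psi_sf\|+\tau(s)\|\psi_s(f+g)\|\big)\ge[f]+[f+g]\ge[g].$$

For small $\delta$, both $[g]$ and $[f+g]$ are thus at most $2\|Jv\|$. Now

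$$\mathbf 1_{u\le s}Jv-JBv=\mathbf 1_{u\le s}e_g-e_{f+g}+R_uD\psi_s\mathbb Ev .$$

The first two terms have norm $O(\delta)\|Jv\|$. The last has norm at most $\mathbb E\|R_uD\|\cdot\|Jv\|\le3\delta\|Jv\|$, because $\|D\|\le2$ and $R_uD=(I-R_u)/t_u$ for $1\le u\le\ell$. This proves (3).

For $u\le\ell$ we have $Bv(u)-v(u)=-DR_u(t_uf+\mathbb Ev)$. Since $f=v(\ell+1)$ has norm at most $2\|Jv\|/\delta$, (4) follows. □

### B.3 Proof of Theorem 3

**The abstract space.** Let $\mathbf u=(u_1,\dots,u_m)$ consist of independent copies of $u$. Let $\mathcal E$ be the span of the $F$-valued functions

$$(\mathbf u,y)\longmapsto v_0(y)\prod_{j\in T}\big(y_jZR_{u_j}\big)f,\qquad v_0\in V_0,\quad f\in F,\quad T\subseteq\{1,\dots,m\},$$

where $y\in X$. These vanish when $|T|\ge K$, so $q=\dim\mathcal E\le pK(m+1)^K$.

Let $B_j$ apply $B$ in the variable $u_j$ and then multiply by $y_j$. On a generator with $j\notin T$, it replaces $T$ by $T\cup\{j\}$. If $j\in T$, it replaces $f$ by $(I-D\,\mathbb ER_u)f$, since $y_j^2=y_j$. Hence $B_j\mathcal E\subseteq\mathcal E$.

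**An auxiliary embedding.** Define $Qv=v-\mathbf 1_{u=\ell+1}\mathbb Ev$. Then $\|Q-I\|\le\delta$ on $L^1$, $Q1=\mathbf 1_{u\le\ell}$, and $Qv=v$ on $\{u\le\ell\}$. Write $Q_j$ for its action in $u_j$.

Let $\Omega$ be the set of tuples $(\mathbf u,s,i,y)$, where $i$ indexes a coordinate of $F$. Give it the law of $\mathbf u$ times counting measure, and assign the patterns $b_j=y_j\mathbf 1_{u_j\le s}$. The map

$$\mathcal J=Q_1\cdots Q_mJ:\ \mathcal E\to L^1(\Omega)$$

is injective.

Fix $j$ and put $v'=\prod_{a\ne j}Q_av$. With the other variables frozen, $v'$ has the form $f+R_{u_j}g$. The operators $Q_a$ with $a\ne j$ commute with $B_j$ and $J$. Integrating (3) therefore gives

$$\|b_jJv'-JB_jv'\|=O(\delta)\|Jv'\|.$$

The remaining factor $Q_j$ is covered by the perturbation rule, so $\mathcal J$ has defect $O(\delta)$.

**Attaching the required tests.** Define a map into $\ell_1(X)$ by

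$$\Theta v(y)=\mathbb E\big[\mathbf 1_{\max_ju_j\le\ell}\;\theta(v(\mathbf u,y))\big].$$

We have $v=v'$ wherever $u_a\le\ell$ for all $a\ne j$. Integrating (4), and using $\|Jv'\|\le2\|\mathcal Jv\|$, gives

$$M\|\Theta B_jv-b_j\Theta v\|\le\frac{6Mt_\ell}{\delta K}\|\mathcal Jv\|\le6\delta\|\mathcal Jv\|.$$

Thus $\Phi_0v=(M\Theta v,\mathcal Jv)\in\ell_1(X)\oplus_1L^1(\Omega)$ has defect $O(\delta)$.

For $g\in\ell_1(X)$, put $\iota g(\mathbf u,y)=\tau(\ell)^{-m}g(y)e_K$. The formulas for $\Theta$ and $\mathcal J$ apply to this function and give

$$\Theta\iota g=g,\qquad \|\mathcal J\iota g\|=\|g\|\sum_s\|\psi_se_K\|\le\delta M\|g\|.$$

By the perturbation rule,

$$\Phi_1v=\big(M\Theta v,\ \mathcal J(v-\iota\Theta v)\big)$$

has defect $O(\delta)$. For $v_0\in V_0$ we have $\iota v_0\in\mathcal E$ and $\Phi_1\iota v_0=(Mv_0,0)$.

**Sampling the auxiliary points.** We use the following theorem. For an $r$-dimensional space of functions on a finite measure space, there are $O(r\log2r)$ points and positive weights whose weighted $\ell_1$ norm agrees with the $L^1$ norm on that space within a factor of two (Talagrand, 1990; for this sampling form, Cohen & Peng, 2015).

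Apply it to the span of the second components of $\Phi_1\mathcal E$ and their products with the $b_j$. This span has dimension at most $(m+1)q$ and contains the second component of every update error. After absorbing the weights, we may replace $L^1(\Omega)$ by $\ell_1(\Omega')$, where $n'=|\Omega'|=O(m^2q^2)$. The defect remains $O(\delta)$.

**Placing them in the cube.** The first components form a space of dimension at most $q$. Choose an Auerbach basis of it, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $\phi$ be the sum of the absolute values of these vectors. Then $|g|\le\|g\|\phi$ on this space and $\sum_y\phi(y)\le q$.

Put $k=\lceil1/\delta\rceil$, and call $y$ *heavy* if $\phi(y)>1/(4kn')$. There are at most $4kn'q$ heavy points. Divide the coordinates into $k$ blocks, each of size at least $\lfloor m/k\rfloor$.

Suppose first that $2^{\lfloor m/k\rfloor}\ge5kn'q$. For each point of $\Omega'$ and each block, greedily choose a new non-heavy point of $X$ that agrees with its pattern outside that block. Let $U$ send each unit mass on $\Omega'$ to the uniform probability on its $k$ chosen points. Then $U$ is an isometry and $\|b_jU-Ub_j\|\le1/k$.

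The chosen points carry at most a quarter of the norm of any first component $g$. Consequently,

$$\tfrac12(\|g\|+\|z\|)\le\|g+Uz\|\le\|g\|+\|z\|\qquad(z\in\ell_1(\Omega')).$$

Composing with $(g,z)\mapsto g+Uz$ embeds $\mathcal E$ in $\ell_1(X)$ with defect $O(\delta)$. Its range contains $V_0$, has dimension $q$, and is $O(\delta)$-compatible with updates induced by $I-2B_j$.

If instead $2^{\lfloor m/k\rfloor}<5kn'q$, then $2^m\le(10kn'q)^k$, and we take $V=\ell_1(X)$. In both cases $\dim V\le(pm)^{O(kK)}$. Taking $\delta$ to be a small constant multiple of $\varepsilon$ completes the proof. □

## C A Lower Bound on the Degree

*Proof of Theorem 4.* We return to $L^1(\mu)$ on the uniform cube. Suppose that for infinitely many $m$ there is an $\varepsilon$-compatible space $V\ni1$ of dimension $q\le m^\kappa$. Put $K=\lfloor3\kappa\rfloor$.

**High-order correlations vanish.** Take an Auerbach basis $v_1,\dots,v_q$ of $V$, and let $G=\{\sum_i|v_i|\le2q\}$. Then $\mu(G)\ge1/2$ and $\|\mathbf 1_Gv_i\|_2^2\le2q$. For $T\subseteq\{1,\dots,m\}$, define the functional $\theta_T(v)=\int_Gv\prod_{j\in T}h_j\,d\mu$ on $V$. Cauchy–Schwarz and Parseval's identity give

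$$\sum_T\|\theta_T\|^2\le q\sum_i\sum_T\theta_T(v_i)^2\le2q^3 .$$

For independent uniform indices $j_1,j_2,\dots$, set

$$c_r=\mathbb E\int_Gh_{j_1}\cdots h_{j_r}\,(A_{j_r}\cdots A_{j_1}1)\,d\mu .$$

Then $c_0\ge1/2$. Separating the event that an index repeats,

$$|c_r|\le(1+\varepsilon)^r\Bigg[\frac{r^2}m+\bigg(2q^3\Big/\binom mr\bigg)^{1/2}\Bigg].$$

This tends to zero for each fixed $r>K$. Also $|c_r|\le(1+\varepsilon)^r$ for every $r$.

**An inequality from repeated splitting.** Let $\gamma_r=c_r-c_{r+1}$. We claim that for all complex $a,b$ and integers $k\ge0$,

$$\Bigg|\sum_{r=0}^k\binom kr a^rb^{k-r}\gamma_r\Bigg|\le\varepsilon\Big((1+\varepsilon)\max_\pm|b\pm a|\Big)^k.\tag{5}$$

Put $P_j^\pm=(I\pm A_j)/2$. By (1), $\|P_j^+v\|+\|P_j^-v\|\le(1+\varepsilon)\|v\|$. Hence the vectors $v_\sigma=P_{j_k}^{\sigma_k}\cdots P_{j_1}^{\sigma_1}1$, for $\sigma\in\{\pm1\}^k$, satisfy $\sum_\sigma\|v_\sigma\|\le(1+\varepsilon)^k$.

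For $I\subseteq\{1,\dots,k\}$, the sum $\sum_\sigma(\prod_{i\in I}\sigma_i)v_\sigma$ is the ordered product of the $A_{j_i}$ with $i\in I$, applied to $1$. With one further independent uniform index $j$, the sum in (5) therefore equals

$$\mathbb E\sum_\sigma\int_G\ \prod_{i=1}^k(b+a\sigma_ih_{j_i})\cdot h_j\,(h_jv_\sigma-A_jv_\sigma)\,d\mu .$$

Bounding the product pointwise and applying (1) proves the claim.

**A rational function.** Pass to a subsequence of dimensions along which every $c_r$ converges, and keep the same notation for the limits. Inequality (5) persists, and $\gamma_r=0$ for $r>K$. The function

$$f(\lambda)=\sum_{r=0}^K\gamma_r\lambda^{-r-1}$$

is holomorphic except for a pole of order at most $K+1$ at zero, and $f(1)=c_0\ge1/2$.

Put $\beta=\sqrt{40\varepsilon}\le1$. We show that $|f|\le1/10$ on the boundary of the rectangle $|\operatorname{Re}\lambda|\le2$, $|\operatorname{Im}\lambda|\le\beta$.

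On the upper side, take $a=-i\beta/10$ and $b=1-a\lambda$. Then

$$|b\pm a|^2=1-\frac{\beta^2}5+\frac{\beta^2}{100}|\lambda\mp1|^2\le1-4\varepsilon .$$

So $|b|<1$ and $(1+\varepsilon)\max_\pm|b\pm a|\le1-\varepsilon$. Since $\sum_{k\ge r}\binom krb^{k-r}=(a\lambda)^{-r-1}$, summing (5) over $k$ gives

$$|f(\lambda)|\le|a|\sum_{k\ge0}\varepsilon(1-\varepsilon)^k=\beta/10\le1/10 .$$

The lower side follows by conjugation. For the vertical sides, (5) with $a=1$ and $b=0$ gives $|\gamma_r|\le\varepsilon(1+\varepsilon)^r$. As $|\lambda|\ge2$ there, $|f|\le\varepsilon/(1-\varepsilon)\le1/10$.

**The maximum principle.** The function $\tanh(\pi\lambda/(4\beta))$ is holomorphic on the rectangle, has modulus at most one there, and vanishes at zero. Multiplying $f$ by its $(K+1)$st power removes the pole. Evaluating the product at $\lambda=1$ yields

$$\tfrac12\tanh^{K+1}\!\big(\pi/(4\beta)\big)\le\tfrac1{10}.$$

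Since $\tanh x\ge1-2e^{-2x}$, Bernoulli's inequality gives $1-2(K+1)e^{-\pi/(2\beta)}\le1/5$. Finally $\pi/(2\sqrt{40})>1/5$, so

$$3\kappa+1\ge K+1\ge\tfrac25\exp\Big(\frac1{5\sqrt\varepsilon}\Big).$$

This holds for every $\kappa$ above the limit inferior, which proves the theorem. □
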